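\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,amsthm,cite}

\newcommand{\Cr}{\mathscr{C}}
\newcommand{\Creq}{\mathscr{C}_\mathrm{eq}}
\newcommand{\csum}{C_\mathrm{sum}}
\newcommand{\rsum}{R_\mathrm{sum}}
\newcommand{\ceq}{C_\mathrm{eq}}
\newcommand{\req}{R_\mathrm{eq}}
\newcommand{\ov}{\mathbf{1}}
\newcommand{\Rv}{\mathbf{R}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\bv}{\mathbf{b}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\E}{\mathsf{E}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{One Size Does Not Fit All:\\
The Gain from Unequal Lengths in Index Coding, Distributed Storage, and Guessing Games}
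\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The complementarity among index coding, locally recoverable distributed storage, and guessing games was first established for symbols of a common length, and was extended to arbitrary lengths by Arbabjolfaei and Kim. This paper asks how much is lost when their arbitrary lengths are replaced by equal lengths on freely chosen subsets of the $n$ nodes. For index coding, it is shown that time sharing among equal-length codes achieves the capacity region within a factor of $1+\ln n$, and that this factor is asymptotically tight, including its leading constant. On suitable undirected graphs, a binary linear code with unequal lengths has $(1-o(1))\ln n$ times the sum-rate of the best equal-length code, linear or not. The construction places along a tree many graphs that have a short and sparse index code, and in which every dense set of nodes needs almost the entire broadcast. For distributed storage on directed graphs, the largest loss in sum-rate is shown to lie between $(1-o(1))\ln n/\ln\ln n$ and $O(\ln n\ln\ln n)$. Finally, for every $\epsilon>0$, a directed graph is given whose guessing number is at least $(1-\epsilon)n$ with unequal alphabets, although with a common alphabet every induced subgraph has guessing number at most $\epsilon$ per player.
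\end{abstract}

\section{Introduction}

This paper measures what can be gained by giving different numbers of bits to different nodes in three closely related problems on graphs.

\emph{Index coding.}
In the problem of Birk and Kol \cite{BK}, one broadcast must deliver $n$ messages to $n$ receivers, each of which already holds some of the other messages. Most of the literature concerns the broadcast rate, for which all messages are equally long. Unequal rates are commonly obtained by running equal-length codes on several subsets of the receivers and sharing time among them. Fractional clique covering and fractional cycle covering are of this type.

\emph{Locally recoverable distributed storage.}
Here the nodes are servers, and the content of each must be computable from the contents of its in-neighbors. For servers of equal size, Mazumdar \cite{Maz} proved that the normalized storage rate equals $n$ minus the broadcast rate. Shanmugam and Dimakis \cite{SD} found the corresponding duality for linear codes.

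\emph{Guessing games on graphs.}
In the game of Riis \cite{Riis}, each player sees the values of her in-neighbors and has to name her own. All values come from one alphabet. The asymptotic guessing number of this game is again $n$ minus the broadcast rate \cite{GR}.

Arbabjolfaei and Kim \cite{AK} let the lengths vary from node to node in all three problems. They proved that the full rate regions are complementary, and expressed the guessing number with unequal alphabets through the optimal sum-rates. Their formulas involve an optimization over all tuples of lengths. It would be a considerable improvement if it sufficed to switch some nodes off and give the others equal lengths, since everything would then be determined by the classical guessing numbers of induced subgraphs. For sum-rates this is indeed enough on vertex transitive graphs, by averaging over automorphisms \cite{SAD}, and whenever clique covering or cycle covering is optimal.

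We determine how far such an improvement can go. For index coding, equal-length codes lose at most a factor of $1+\ln n$, and our main result (Theorem~\ref{thm:main}) gives undirected graphs on which they lose $(1-o(1))\ln n$. On these graphs, a nearly optimal code must use about $\ln n$ or more different lengths, spread over a range of $n^{1-o(1)}$. For storage on directed graphs, we determine the largest loss up to a factor of $O((\ln\ln n)^2)$ (Theorem~\ref{thm:storage}). The same directed examples show that the guessing number of \cite{AK} can be almost $n$ while that of Riis is negligible on every induced subgraph. To the best of our knowledge, no unbounded separation of these kinds has been published.

The closest earlier work is in fractional graph theory. On an undirected graph, the sum-capacity is at most the fractional chromatic number, and the best equal-length sum-rate is at most the Hall ratio, the largest ratio of order to independence number over subgraphs. These two upper bounds were separated by Blumenthal et al.\ \cite{Blu} and by Dvo\v{r}\'ak, Ossona de Mendez, and Wu \cite{DOW}. Steiner \cite{Ste} showed that their ratio can be $\Omega(\ln n/(\ln\ln n)^3)$. We borrow from this literature the idea of combining graphs of many different scales. A large fractional chromatic number, however, does not supply a code. The main difficulty here is to build graphs that carry a good code and still have large independent sets in all of their subgraphs.

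Section~\ref{sec:prelim} collects the tools, and Section~\ref{sec:def} defines the quantities to be compared. Section~\ref{sec:block} constructs the building block for the main example. The separations are proved in Section~\ref{sec:gain}, and Section~\ref{sec:conclusion} lists what remains open. Three lemmas are proved in the appendices.

\section{Mathematical Preliminaries}
\label{sec:prelim}

We write $[n]=\{1,\ldots,n\}$, and $\ov_S$ for the indicator vector of $S$. The logarithm $\log$ is binary. The \emph{density} of a subset of a finite set is its relative size, and expectations are over uniform distributions. Graphs have no loops, and an undirected edge is regarded as a pair of opposite directed edges.

\subsection{Acyclic Sets}

A set of nodes is \emph{acyclic} if it induces no directed cycle. We denote by $\alpha(S)$ the largest size of an acyclic subset of $S$. In an undirected graph, the acyclic sets are the independent sets. We use the following weighted form of a theorem of Seymour \cite{Sey}.

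\begin{lemma}[Even, Naor, Schieber, and Sudan \cite{ENSS}]
\label{lem:fvs}
There is an absolute constant $c_0$ with the following property. Let $G$ be a directed graph on $n\ge3$ nodes and let $t_j,y_j\ge0$, $j\in[n]$, where the $y_j$ sum to at least $1$ on every directed cycle. Then some set $F$ with acyclic complement satisfies
\[
\sum_{j\in F}t_j\le c_0\ln n\ln\ln n\sum_{j=1}^n t_jy_j .
\]
\end{lemma}

\subsection{Dense Subsets of Product Spaces}

\begin{remark}
\label{rem:avg}
If $S\subseteq X\times Y$ has density at least $\delta$, then for at least a $\delta/2$ fraction of $x\in X$, the fiber $\{y:(x,y)\in S\}$ has density at least $\delta/2$.
\end{remark}

Let $\dist$ denote Hamming distance. The next statement is a standard form of the blowing-up lemma \cite{Mar}.

\begin{lemma}
\label{lem:blow}
If $\mathcal{B}\subseteq\Z_m^w$ has density at least $\delta>0$ and $\psi$ is uniform on $\Z_m^w$, then
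\[
\E\dist(\psi,\mathcal{B})\le\sqrt{(w/2)\ln(1/\delta)} .
\]
\end{lemma}

Indeed, if $\mu$ is the expectation on the left, the bounded differences inequality \cite{McD} gives $\delta\le\Pr\{\dist(\psi,\mathcal{B})=0\}\le e^{-2\mu^2/w}$.

We also need a sunflower whose core has even size. The proof, given in Appendix~\ref{app:sun}, adds a parity constraint to the usual passage to a spread subfamily \cite{ALWZ}.

\begin{lemma}
\label{lem:sun}
Let $q$ be odd, let $M=4qm$, and let $\mathcal{P}\subseteq[M]^q$ have density greater than $2^{1-q}$. Then $\mathcal{P}$ has $m$ distinct members, any two of which agree in an even number of positions.
\end{lemma}

\subsection{Alternating Forms}

A bilinear form $\omega$ over $\F$ is \emph{alternating} if $\omega(u,u)=0$ for all $u$. Such a form is symmetric. On $U=\F^s\times\F^s$ we use the nondegenerate alternating form
\[
\omega((y,z),(y',z'))=y\cdot z'+z\cdot y' ,
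\]
and on a power of $U$ we use the sum of these forms. If $Q$ is a symmetric $s\times s$ matrix, then $\omega$ vanishes identically on the subspace
\[
\Lambda_Q=\{(y,Qy):y\in\F^s\}.
\]
The next two lemmas are proved in Appendix~\ref{app:forms}.

\begin{lemma}
\label{lem:sample}
If $f:U\to[0,1]$ and $Q$ is a uniformly random symmetric matrix, then
\[
\E_Q\bigl|\E_{u\in\Lambda_Q}f(u)-\E_{u\in U}f(u)\bigr|\le4\cdot2^{-s/2}.
\]
\end{lemma}

\begin{lemma}
\label{lem:greedy}
Let $\omega$ be a nondegenerate alternating form on $\F^d$, and let $Y\subseteq\F^d$ have density at least $\delta>0$. Then $Y$ contains at least $d-2\log(4/\delta)$ vectors such that $\omega(z,z')=1$ for any two distinct ones.
\end{lemma}

\section{Problem Definitions}
\label{sec:def}

Let $G$ be a directed graph on $[n]$. Node $j$ holds $x_j\in\{0,1\}^{t_j}$, where $t_j\ge0$, and observes $x(A_j)=(x_i:i\to j)$.

\subsection{Arbitrary Lengths}

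An \emph{index code} maps $(x_1,\ldots,x_n)$ to an $r$-bit word from which every node $j$ can compute $x_j$ with the help of $x(A_j)$. The \emph{capacity region} $\Cr$ is the closure of the set of nonnegative tuples $\Rv$ with $R_j\le t_j/r$, $j\in[n]$, for some index code. The \emph{sum-capacity} $\csum$ is the maximum of $\sum_jR_j$ over $\Cr$. The region is convex by time sharing, and it obeys the acyclic bound \cite{BBJK}:
\begin{equation}
\label{eq:mais}
\sum_{j\in I}R_j\le1\quad\text{for }\Rv\in\Cr\text{ and acyclic }I.
\end{equation}
Indeed, once the messages outside $I$ are fixed, those in $I$ can be decoded from the broadcast one after another.

A \emph{storage code} is a set of $2^r$ tuples $(x_1,\ldots,x_n)$, $r\ge1$, on which each $x_j$ is a function of $x(A_j)$. The \emph{optimal sum-rate} $\rsum$ is the infimum of $\sum_jt_j/r$ over such codes. Whenever storage rates are mentioned, $G$ is assumed to have a directed cycle, since no storage code exists otherwise.

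In the \emph{guessing game}, each player $j$ guesses $x_j$ from $x(A_j)$. If $W$ is the set of tuples on which all guesses are right, the \emph{guessing number} $k(G)$ of \cite{AK} is the supremum of $n\log|W|/\sum_jt_j$ over all lengths and strategies.

\begin{proposition}[Arbabjolfaei and Kim {\cite[Ths.~2 and~3]{AK}}]
\label{prop:AK}
\[
\frac1{\csum}+\frac1{\rsum}=1,\qquad k(G)=\frac n{\rsum}.
\]
\end{proposition}

\subsection{Equal Lengths}

A code is \emph{equal-length} if its nonzero $t_j$ are all the same. For nonempty $S\subseteq[n]$, let $\beta(S)$ be the reciprocal of $\max\{R:R\ov_S\in\Cr\}$. This is the broadcast rate of the subgraph induced by $S$, so it allows nonlinear codes of any block length. Let $g(S)$ be the asymptotic guessing number of this subgraph in the sense of Riis, that is, with a common alphabet. Then $g(S)=|S|-\beta(S)$ \cite{GR,Maz}, and \eqref{eq:mais} gives
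\begin{equation}
\label{eq:alpha}
\beta(S)\ge\alpha(S),\qquad g(S)\le|S|-\alpha(S).
\end{equation}

\begin{definition}
The \emph{equal-length region} $\Creq\subseteq\Cr$ is the convex hull of the origin and the points $\ov_S/\beta(S)$, $S\ne\emptyset$. The \emph{equal-length sum-rates} for index coding and for storage are
\[
\ceq=\max_{S\ne\emptyset}\frac{|S|}{\beta(S)},\qquad
\req=\min_{S:\,g(S)>0}\frac{|S|}{g(S)} .
\]
\end{definition}

Thus $\ceq$ is the largest sum-rate in $\Creq$. The gains from unequal lengths are the ratios $\csum/\ceq$ and $\req/\rsum$, and both are at least $1$.

\begin{remark}
The freedom to choose $S$ is essential. If every node had to take part, adding isolated nodes to a clique would produce a large gain for a trivial reason.
\end{remark}

\section{A Building Block via Alternating Forms}
\label{sec:block}

We need graphs with a short linear index code in which even a tiny fraction of the nodes already requires almost the whole broadcast. We also need each transmitted bit to involve only a small fraction of the nodes.

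Let $\ell$ be a sufficiently large integer and set
\begin{gather*}
q=2\ell+3,\qquad w=\ell^3,\qquad s=8\ell,\\
D=4q^2+2sw,\qquad \eta=4^{-\ell},\qquad \sigma=2^{19\ell^4}.
\end{gather*}
Note that $D=16\ell^4+O(\ell^2)$.

\begin{proposition}
\label{prop:block}
For every $m\in[2^\ell]$ there is an undirected graph $F_m$ in which each node $v$ has a set $\Phi_v\subseteq[Dm]$ and vectors $\av_v,\bv_v\in\F^{Dm}$ vanishing outside $\Phi_v$, such that:
\begin{itemize}
\item[(a)] $(1-1/\ell)\sigma\le|V(F_m)|\le\sigma$;
\item[(b)] $\bv_v\cdot\av_v=1$, and $\bv_v\cdot\av_u=0$ if $u\ne v$ are nonadjacent;
\item[(c)] each coordinate lies in $\Phi_v$ for at most $\sigma/m$ nodes $v$;
\item[(d)] $\alpha(S)\ge(1-3/\ell)Dm$ for every set $S$ of at least $\eta\sigma$ nodes.
\end{itemize}
\end{proposition}

\begin{IEEEproof}
\emph{Construction.}
Let $M=4qm$ and
\[
\Omega=[M]^q\times\Z_m^w\times U^w .
\]
For $v=(p,\phi,x)\in\Omega$, we call $p$ the \emph{tag} of $v$. Arrange the $Dm=qM+2swm$ coordinates as follows. There is one coordinate for each pair in $[q]\times[M]$. In addition, there are $w$ \emph{columns}, each consisting of $m$ \emph{slots} indexed by $\Z_m$, and each slot has $2s$ coordinates.

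The set $\Phi_v$ consists of the coordinates $(i,p_i)$, $i\in[q]$, together with slot $\phi_c$ of column $c$ for every $c\in[w]$. The vector $\av_v$ equals $1$ at each $(i,p_i)$ and equals $x_c$ on slot $\phi_c$ of column $c$. The vector $\bv_v$ is the same, except that the two halves of each $x_c$ are interchanged. For $v'=(p',\phi',x')$ we then have, in $\F$,
\begin{equation}
\label{eq:form}
\bv_v\cdot\av_{v'}=|\{i:p_i=p'_i\}|+\sum_{c:\,\phi_c=\phi'_c}\omega(x_c,x'_c).
\end{equation}
This is symmetric in $v$ and $v'$, and equals $1$ for $v=v'$ because $q$ is odd.

The nodes of $F_m$ are $\lfloor\sigma/|\Omega|\rfloor$ copies of each element of $\Omega$. Two distinct nodes are adjacent iff \eqref{eq:form} equals $1$. Since
\[
|\Omega|=M^qm^w4^{sw}\le2^{18\ell^4},
\]
property (a) holds. Property (b) holds by definition. Each coordinate lies in $\Phi_v$ for a $1/M$ or $1/m$ fraction of $v\in\Omega$, which gives (c).

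A set of at least $\eta\sigma$ nodes contains copies of at least an $\eta$ fraction of $\Omega$. For (d), it therefore suffices to find a large independent set in any $S\subseteq\Omega$ of density at least $\eta$. The set will consist of $m$ groups of nearly $D$ nodes each.

\emph{Choosing the tags.}
By Remark~\ref{rem:avg}, the tags whose fiber in $S$ has density at least $\eta/2$ form a set of density at least $\eta/2>2^{1-q}$. Lemma~\ref{lem:sun} gives distinct such tags $p^1,\ldots,p^m$, any two of which agree in an even number of positions.

\emph{Choosing the slots.}
For $i\in[m]$, let $\mathcal{B}_i$ be the set of $\phi\in\Z_m^w$ for which $\{x:(p^i,\phi,x)\in S\}$ has density at least $\eta/4$. By Remark~\ref{rem:avg}, $\mathcal{B}_i$ has density at least $\eta/4$. If $\psi$ is uniform on $\Z_m^w$, then so is $\psi^i=\psi+(i,\ldots,i)$, and Lemma~\ref{lem:blow} gives
\[
\E\dist(\psi^i,\mathcal{B}_i)\le\sqrt{w(\ell+1)\ln2}\le w/\ell .
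\]
Hence we can fix $\psi$ and $\phi^i\in\mathcal{B}_i$ such that $\phi^i_c\ne\psi^i_c$ for at most $mw/\ell$ pairs $(i,c)$. Call these pairs \emph{moved}. Let
\[
T_i=\{c:\phi^i_c=\phi^j_c\text{ for some }j\ne i\}
\]
be the set of columns in which group $i$ shares its slot. The unmoved pairs of a column occupy distinct slots. Thus an unmoved pair can share its slot only with moved pairs, and each moved pair shares its slot with at most one unmoved pair. Consequently,
\begin{equation}
\label{eq:shared}
\sum_{i=1}^m|T_i|\le2mw/\ell .
\end{equation}
Let $X_i=\{x:(p^i,\phi^i,x)\in S\}$, which has density at least $\eta/4$ in $U^w$.

\emph{Filling the shared slots.}
Choose independent uniformly random symmetric matrices $Q_1,\ldots,Q_w$. Fix $i$, and for each $c\in T_i$ in turn, replace the $c$th factor of $U^w$ by $\Lambda_{Q_c}$. Given the earlier matrices, the density of $X_i$ in the current product is the average over $x_c$ of a function with values in $[0,1]$. By Lemma~\ref{lem:sample}, each replacement changes this density by at most $4\cdot2^{-s/2}$ in expected absolute value. Summed over all $i$ and $c$, the expected absolute change is at most
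\[
4mw2^{-s/2}\le4\ell^32^{-3\ell}<\eta/8 .
\]
So we can fix the matrices such that, for every $i$, the set $X_i$ contains at least an $\eta/8$ fraction of
\[
\prod_{c\in T_i}\Lambda_{Q_c}\times U^{[w]\setminus T_i}.
\]
By averaging, there is $y^i\in\prod_{c\in T_i}\Lambda_{Q_c}$ such that
\[
Y_i=\{z\in U^{[w]\setminus T_i}:(y^i,z)\in X_i\}
\]
has density at least $\eta/8$.

\emph{Filling the other slots.}
Lemma~\ref{lem:greedy} gives $Z_i\subseteq Y_i$ with $\omega(z,z')=1$ for all distinct $z,z'\in Z_i$ and
\[
|Z_i|\ge2s(w-|T_i|)-(4\ell+10).
\]
Consider the elements $(p^i,\phi^i,(y^i,z))$ of $S$, where $i\in[m]$ and $z\in Z_i$. For two of them with the same $i$, the tags contribute $q$ to \eqref{eq:form}, the columns in $T_i$ contribute $0$, and the other columns contribute $1$. The total is even. For two of them with indices $i\ne j$, the tags contribute an even number. Every column with $\phi^i_c=\phi^j_c$ lies in $T_i\cap T_j$, and it contributes $\omega(y^i_c,y^j_c)=0$ because both vectors belong to $\Lambda_{Q_c}$.

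These elements thus form an independent set. By \eqref{eq:shared}, its size is at least
\[
m\bigl(16\ell^4-32\ell^3-4\ell-10\bigr)\ge(1-3/\ell)Dm ,
\]
which proves (d).
\end{IEEEproof}

\section{Unequal Versus Equal Lengths}
\label{sec:gain}

We treat index coding first, and then turn to distributed storage and guessing games.

\subsection{Index Coding}

The upper bound comes from the familiar decomposition of a vector into its level sets.

\begin{proposition}
\label{prop:upper}
Let $G$ be any directed graph on $n$ nodes, and let $\Rv\in\Cr$ have distinct nonzero entries $\theta_1<\cdots<\theta_p$, $p\ge1$. Then $\Rv\in\tau\Creq$ for some
\[
\tau\le\min\{p,\ 1+\ln(\theta_p/\theta_1),\ 1+\ln n\}.
\]
\end{proposition}

\begin{IEEEproof}
Let $\theta_0=0$ and $S_i=\{j:R_j\ge\theta_i\}$. Since $\theta_i\ov_{S_i}\le\Rv$, we have $\beta(S_i)\le\min\{n,1/\theta_i\}$. Now
\[
\Rv=\sum_{i=1}^p\tau_i\frac{\ov_{S_i}}{\beta(S_i)},\qquad
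\tau_i=(\theta_i-\theta_{i-1})\beta(S_i),
\]
so we may take $\tau=\sum_i\tau_i$. Each $\tau_i$ is at most $1$, and also at most $\int_{\theta_{i-1}}^{\theta_i}\min\{n,1/\theta\}\,d\theta$. The first estimate gives $\tau\le p$. The first for $i=1$ and the second for $i>1$ give $\tau\le1+\ln(\theta_p/\theta_1)$. The second alone gives $\tau\le1+\ln n$, since $\theta_p\le1$.
\end{IEEEproof}

Our main result is that even the leading constant of this bound cannot be reduced.

\begin{theorem}
\label{thm:main}
Every directed graph on $n$ nodes satisfies $\Cr\subseteq(1+\ln n)\Creq$, and hence $\csum/\ceq\le1+\ln n$. Conversely, for every sufficiently large $n$ there is an undirected graph on $n$ nodes with
\[
\frac{\csum}{\ceq}\ge\ln n-O\bigl((\ln n)^{4/5}\ln\ln n\bigr),
\]
and this gain is achieved by a binary linear code.
\end{theorem}

\begin{IEEEproof}
The first statement follows from Proposition~\ref{prop:upper}. For the second, keep the parameters of Section~\ref{sec:block} and set
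\[
h=\ell^4,\qquad m_0=\ell^{10},\qquad m_1=2^\ell,\qquad B=Dm_1 .
\]

\emph{The graph.}
For $0\le j<h$, the \emph{cells} of level $j$ are the $B^j$ half-open intervals of length $B^{-j}$ that partition $[0,1)$. They form a tree under inclusion. At every cell $I$, place a copy $F_{I,m}$ of $F_m$ for each integer $m$ with $m_0\le m\le m_1$. For the copy $F_{I,m}$, split $I$ into equal half-open intervals $I_1,\ldots,I_{Dm}$, and call $\bigcup_{c\in\Phi_v}I_c$ the \emph{support} of its node $v$. Besides the edges within each copy, include the following.
\begin{itemize}
\item Nodes of different copies at the same cell are adjacent.
\item For cells $J\subsetneq I$, a node at $I$ whose support meets $J$ is adjacent to all nodes at $J$.
\end{itemize}
There are no other edges. In particular, nodes at disjoint cells are nonadjacent.

A cell $J\subsetneq I$ has length at most $|I|/B\le|I|/(Dm)$, so it meets at most two of $I_1,\ldots,I_{Dm}$. By Proposition~\ref{prop:block}(c), the number of nodes at $I$ whose support meets $J$ is therefore at most
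\begin{equation}
\label{eq:touch}
\sum_{m=m_0}^{m_1}\frac{2\sigma}{m}\le2\sigma\ell .
\end{equation}

\emph{Achievability with unequal lengths.}
Let $r=B^hD\,m_1!$, and index the transmitted bits by the points $0,1/r,\ldots,(r-1)/r$. Give each node $v$ of $F_{I,m}$ a message $x_v$ of length $t_v=r|I|/(Dm)$, which is the number of points in each $I_c$. Let $E_v(x_v)\in\F^r$ be the word that equals $\av_v(c)x_v$ on $I_c$ for $c\in[Dm]$, and is zero outside $I$. The sender transmits
\[
y=\sum_vE_v(x_v).
\]
Receiver $v$ subtracts the terms of its neighbors, and then applies the linear map
\[
\Psi_v(y)=\sum_{c=1}^{Dm}\bv_v(c)\,y|_{I_c}.
\]
If $u$ is in the same copy as $v$, then $\Psi_v(E_u(x_u))=(\bv_v\cdot\av_u)x_u$. By Proposition~\ref{prop:block}(b), this is $x_v$ for $u=v$ and zero for any other nonneighbor $u$. If $u$ is a nonneighbor in another copy, then the supports of $u$ and $v$ are disjoint, and again $\Psi_v(E_u(x_u))=0$. Hence $v$ obtains $x_v$.

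The cells of each level have total length $1$. By Proposition~\ref{prop:block}(a), the sum-rate of this code is thus
\begin{equation}
\label{eq:ach}
h\sum_{m=m_0}^{m_1}\frac{|V(F_m)|}{Dm}\ge\Bigl(1-\frac1\ell\Bigr)\frac\sigma D\,h\ln\frac{m_1}{m_0}.
\end{equation}

\emph{Converse for equal lengths.}
We show that every set $S$ of nodes satisfies
\begin{equation}
\label{eq:conv}
|S|\le\Bigl(1+\frac8\ell\Bigr)\frac\sigma D\,\alpha(S).
\end{equation}
Write $\alpha=\alpha(S)$. Call a cell $I$ \emph{occupied} if some node at $I$ is in $S$, and \emph{heavy} if $S$ contains at least $\eta\sigma$ nodes of some $F_{I,m}$. There are no edges between distinct cells of one level, so at most $h\alpha$ cells are occupied. By Proposition~\ref{prop:block}(d), each heavy cell carries an independent subset of $S$ of size at least $Dm_0/2$. Hence at most $2h\alpha/(Dm_0)$ cells are heavy.

For every heavy cell $J$ and every cell $I\supsetneq J$, delete from $S$ the nodes at $I$ whose support meets $J$. Let $S'$ be what remains; heaviness still refers to $S$. By \eqref{eq:touch},
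\begin{equation}
\label{eq:del}
|S\setminus S'|\le\frac{2h\alpha}{Dm_0}\cdot h\cdot2\sigma\ell=\frac4\ell\cdot\frac{\sigma\alpha}D .
\end{equation}
Let $m(I)$ be the largest $m$ such that $S'$ contains at least $\eta\sigma$ nodes of $F_{I,m}$, and let $m(I)=0$ if there is none. Every cell with $m(I)>0$ is heavy, so $S'$ has no edge between two such cells. The independent sets that Proposition~\ref{prop:block}(d) finds in $S'$ within the copies $F_{I,m(I)}$ can therefore be combined, and
\begin{equation}
\label{eq:comb}
\alpha\ge(1-3/\ell)D\sum_Im(I).
\end{equation}
On the other hand, the number of nodes of $S'$ at an occupied cell $I$ is at most
\[
\sigma m(I)+m_1\eta\sigma=\sigma m(I)+2^{-\ell}\sigma .
\]
Summing over the occupied cells and using \eqref{eq:del} and \eqref{eq:comb}, we obtain
\[
|S|\le\frac{\sigma\alpha}D\Bigl(\frac1{1-3/\ell}+hD2^{-\ell}+\frac4\ell\Bigr),
\]
which implies \eqref{eq:conv} for large $\ell$.

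\emph{Counting the nodes.}
The graph has at most $N_\ell=B^hm_1\sigma$ nodes, where
\[
\ln N_\ell=\ell^5\ln2+O(\ell^4\ln\ell).
\]
Given $n$, take the largest $\ell$ with $N_\ell\le n$. Since $n<N_{\ell+1}$, the same estimate holds for $\ln n$. Add isolated nodes with empty messages until there are $n$ nodes. This preserves \eqref{eq:ach}, and it preserves \eqref{eq:conv} because $\sigma/D\ge1$. By \eqref{eq:alpha} and \eqref{eq:conv}, $\ceq\le(1+8/\ell)\sigma/D$. Dividing \eqref{eq:ach} by this bound gives
\begin{align*}
\frac{\csum}{\ceq}&\ge\frac{1-1/\ell}{1+8/\ell}\,\ell^4(\ell\ln2-10\ln\ell)\\
&=\ln n-O(\ell^4\ln\ell).
\end{align*}
As $\ell=\Theta((\ln n)^{1/5})$, the theorem follows.
\end{IEEEproof}

A code whose rate tuple lies in $\tau\Creq$ has sum-rate at most $\tau\ceq$. The other two bounds in Proposition~\ref{prop:upper} therefore show that a few different lengths do not suffice either.

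\begin{corollary}
Fix $\kappa\in(0,1]$. On the graphs constructed for Theorem~\ref{thm:main}, every index code with sum-rate at least $\kappa\csum$ uses at least $(\kappa-o(1))\ln n$ distinct nonzero message lengths. The largest of these is at least $n^{\kappa-o(1)}$ times the smallest.
\end{corollary}

\subsection{Distributed Storage and Guessing Games}

Complementarity does not preserve ratios, so the storage gain needs a separate example. That example has to be directed, since an undirected graph with an edge has $1\le\rsum\le\req\le2$.

Fix $d\ge2$, and let $G_{d,0}$ be a single node. The graph $G_{d,h}$ consists of a set $V_0$ containing one node, the \emph{hub}, and disjoint copies $V_1,\ldots,V_d$ of $G_{d,h-1}$. It has all edges from $V_{i-1}$ to $V_i$ for $i\in[d]$, and all edges from $V_d$ to $V_0$. The number of nodes is $(d^{h+1}-1)/(d-1)$.

For $d=2$, these are well-known tournaments of large chromatic number \cite{Ber}. The code below is the concatenation used for lexicographic products in \cite{BKL,AK2}. Products of directed cycles were also used by Gadouleau and Riis \cite{GR} to combine large girth with a large common-alphabet guessing number. Here one position of each cycle holds only a single node, which makes the cycle nearly useless to equal-length codes.

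\begin{proposition}
\label{prop:tree}
The graph $G_{d,h}$ has $\csum=1+h/d$, and every nonempty set $S$ of its nodes satisfies
\begin{equation}
\label{eq:tree}
g(S)\le|S|-\alpha(S)\le(|S|-1)/d .
\end{equation}
\end{proposition}

\begin{IEEEproof}
Each part is by induction on $h$, the case $h=0$ being trivial. We use the fact that a union of acyclic subsets of $V_0,\ldots,V_d$ is acyclic whenever one of the subsets is empty.

\emph{Achievability.}
We construct a code of length $d^h$ and sum-rate $1+h/d$. For $i\in[d]$, let $y_i$ be the $d^{h-1}$-bit word produced by the code for $V_i$. Give the hub a message $y_0$ of the same length, and transmit $y_i+y_{i-1}$ for $i\in[d]$. A node of $V_i$ can compute $y_{i-1}$, so it obtains $y_i$ and decodes. The hub can compute $y_d$, and it obtains $y_0$ by adding all transmitted words to $y_d$. The sum-rate is $1+(h-1)/d+1/d$.

\emph{Converse.}
By \eqref{eq:mais}, it suffices to show that any nonnegative weights on the nodes have total at most $(1+h/d)a$, where $a$ is the largest weight of an acyclic set. Let $a_i$ be the corresponding maximum within $V_i$, and let $a'=a_1+\cdots+a_d$. Omitting the hub gives $a\ge a'$. Omitting the copy with the least $a_i$ gives $a\ge a_0+a'-a'/d$. The total weight is therefore at most
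\[
a_0+\Bigl(1+\frac{h-1}d\Bigr)a'\le a+\frac hd\,a'\le\Bigl(1+\frac hd\Bigr)a .
\]

\emph{Equal lengths.}
The first inequality in \eqref{eq:tree} is \eqref{eq:alpha}. For the second, let $S_i=S\cap V_i$. Each nonempty $S_i$ with $i\in[d]$ becomes acyclic after at most $(|S_i|-1)/d$ deletions. If one of $S_0,\ldots,S_d$ is empty, these deletions make $S$ acyclic, and there are at most $(|S|-1)/d$ of them. Otherwise we also delete the hub, for a total of at most
\[
1+\sum_{i=1}^d\frac{|S_i|-1}d=\frac{|S|-1}d
\]
deletions.
\end{IEEEproof}

For $h\ge1$, Propositions~\ref{prop:AK} and~\ref{prop:tree} show that $G_{d,h}$ has
\begin{equation}
\label{eq:values}
\rsum=1+\frac dh,\qquad \frac{k(G_{d,h})}{n}=\frac h{h+d},\qquad \req>d .
\end{equation}

\begin{theorem}
\label{thm:storage}
Over directed graphs on $n$ nodes that contain a directed cycle, the maximum of $\req/\rsum$ is at least $(1-o(1))\ln n/\ln\ln n$ and at most $O(\ln n\ln\ln n)$.
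\end{theorem}

\begin{IEEEproof}
For the lower bound, let $d=\lceil\ln n\rceil$ and $h=\lfloor\ln n/\ln d\rfloor-1$. Then $G_{d,h}$ has at most $n$ nodes. Adding isolated nodes preserves \eqref{eq:tree} and does not increase $\rsum$. By \eqref{eq:values},
\[
\frac{\req}{\rsum}>\frac{dh}{d+h}=(1-o(1))\frac{\ln n}{\ln\ln n}.
\]

The upper bound is the standard comparison of storage codes with cycles; see \cite{SD}. Let $\gamma$ be the length of a shortest directed cycle. Repeating one symbol around this cycle gives $\req\le\gamma$. Given any storage code, apply Lemma~\ref{lem:fvs} to its lengths $t_j$ with $y_j=1/\gamma$. A codeword is determined by its entries on the resulting set $F$, because the other entries can be recovered one after another. Hence
\[
r\le\sum_{j\in F}t_j\le\frac{c_0\ln n\ln\ln n}{\gamma}\sum_{j=1}^nt_j ,
\]
so $\rsum\ge\gamma/(c_0\ln n\ln\ln n)$.
\end{IEEEproof}

Taking $d=\lceil1/\epsilon\rceil$ and $h=d^2$ in \eqref{eq:tree} and \eqref{eq:values} places the two notions of guessing number at opposite ends of their range.

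\begin{corollary}
For every $\epsilon\in(0,1)$ there is a directed graph $G$, on some number $n$ of nodes, such that $k(G)\ge(1-\epsilon)n$ while $g(S)\le\epsilon|S|$ for every nonempty set $S$ of nodes.
\end{corollary}

\begin{remark}
\label{rem:two}
On directed graphs, $\csum$ is not bounded by any function of $\ceq$. By Proposition~\ref{prop:tree}, $G_{2,h}$ has $\ceq<2$ and $\csum=1+h/2$. A gain appears already on the seven nodes of $G_{2,2}$, where $\ceq\le7/4$ and $\csum=2$.
\end{remark}

\section{Concluding remarks}
\label{sec:conclusion}

The unequal lengths in the theorems of \cite{AK} cannot be dispensed with. Replacing them by equal lengths on subsets costs, in the worst case, a factor of $(1+o(1))\ln n$ for index coding and $(\ln n)^{1+o(1)}$ for distributed storage. The graphs of Theorem~\ref{thm:main} are very large, and no attempt was made to optimize the error term.

Two questions remain. The first is to close the gap of order $(\ln\ln n)^2$ in Theorem~\ref{thm:storage}. The second is whether Remark~\ref{rem:two} has an undirected counterpart, since $\ceq$ grows with $n$ in Theorem~\ref{thm:main}. Undirected graphs with Hall ratio close to $2$ and unbounded fractional chromatic number were recently constructed \cite{Hall2}. If graphs with such a Hall ratio can also have unbounded sum-capacity, then the factor $2$ for storage on undirected graphs is tight.

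\appendices

\section{Proof of Lemma \ref{lem:sun}}
\label{app:sun}

For $K\subseteq[q]$ and $y\in[M]^K$, let $\mathcal{P}_y$ be the set of members of $\mathcal{P}$ that equal $y$ on $K$. Among all pairs $(K,y)$ with $|K|$ even, choose one that maximizes $|\mathcal{P}_y|(M/2)^{|K|}$. Comparison with $K=\emptyset$ gives
\[
2^{-|K|}M^q\ge|\mathcal{P}_y|(M/2)^{|K|}\ge|\mathcal{P}|>2^{1-q}M^q .
\]
Thus $\mathcal{P}_y$ is nonempty, and at least two positions lie outside $K$.

No position outside $K$ takes one value on more than a $4/M$ fraction of $\mathcal{P}_y$. Otherwise, fix that value, and then fix the most frequent value in a second position outside $K$. This retains more than a $4/M^2$ fraction of $\mathcal{P}_y$ and increases $|K|$ by two, contradicting maximality.

Now choose members of $\mathcal{P}_y$ one at a time. While fewer than $m$ have been chosen, the fraction of $\mathcal{P}_y$ that agrees with one of them somewhere outside $K$ is at most $(m-1)q\cdot4/M<1$. We thus obtain $m$ members, any two of which agree exactly on $K$.

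\section{Proofs of Lemmas \ref{lem:sample} and \ref{lem:greedy}}
\label{app:forms}

Both proofs use Lindsey's inequality in the following form. Let $H$ be a translate of a subspace $W$ on which the alternating form $\omega$ has rank $\rho$. Then every $f:H\to\mathbb{R}$ satisfies
\begin{equation}
\label{eq:lindsey}
\bigl|\E_{u,u'\in H}f(u)f(u')(-1)^{\omega(u,u')}\bigr|\le2^{-\rho/2}\E_{u\in H}f(u)^2 .
\end{equation}
To see this, let $N$ be the matrix with entries $(-1)^{\omega(u,u')}$. Translating $H$ only changes the signs of rows and columns, so assume $H=W$. The $(u,u')$ entry of $NN^T$ is $|W|$ if $u+u'$ lies in the radical $W\cap W^\perp$, and zero otherwise. The radical has $|W|2^{-\rho}$ elements, so $N$ has operator norm $|W|2^{-\rho/2}$. This gives \eqref{eq:lindsey}.

\begin{IEEEproof}[Proof of Lemma \ref{lem:sample}]
Subtracting the mean, assume that $\E_{u\in U}f(u)=0$ and $|f|\le1$. If $y,y'\in\F^s$ are linearly independent, then $(Qy,Qy')$ is uniform on the hyperplane
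\[
\{(z,z'):y\cdot z'=z\cdot y'\}.
\]
This is clear when $y$ and $y'$ are the first two unit vectors, and it follows in general by a change of basis. For such $y$ and $y'$, writing $u=(y,z)$ and $u'=(y',z')$, we obtain
\begin{multline*}
\E_Qf(y,Qy)f(y',Qy')\\
=\E_{z,z'}f(u)f(u')\bigl(1+(-1)^{\omega(u,u')}\bigr).
\end{multline*}
The dependent pairs $(y,y')$ have density at most $3\cdot2^{-s}$, and for them the two sides differ by at most $3$. Average over $y$ and $y'$, and apply \eqref{eq:lindsey} with $H=U$ and $\rho=2s$. This gives
\[
\E_Q\bigl(\E_{u\in\Lambda_Q}f(u)\bigr)^2\le2^{-s}+9\cdot2^{-s}.
\]
The lemma follows from the Cauchy--Schwarz inequality.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:greedy}]
Let $L=d-2\log(4/\delta)$, which we may assume to be positive. Given $z_1,\ldots,z_j$, let
\[
H_j=\{z:\omega(z,z_i)=1\text{ for all }i\le j\}.
\]
We show by induction that for every integer $0\le j\le L$ there are $z_1,\ldots,z_j\in Y$, with $\omega(z_i,z_{i'})=1$ for $i\ne i'$, such that $H_j$ is nonempty and $\delta_j=|Y\cap H_j|/|H_j|$ satisfies
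\begin{equation}
\label{eq:ind}
\delta_j>\delta-4\cdot2^{-(d-j)/2}\ge0 .
\end{equation}
This holds for $j=0$. Suppose that it holds for $j$, and that $j+1\le L$.

The set $H_j$ is a translate of $W=\{z_1,\ldots,z_j\}^\perp$, which has dimension at least $d-j$. Since $\omega$ is nondegenerate, $W^\perp$ is the span of the $z_i$. If $\sum_ic_iz_i\in W$, then pairing with $z_{i'}$ gives $c_{i'}=\sum_ic_i$ for every $i'$, so all coefficients are equal. The radical of $W$ thus has dimension at most $1$, and $\omega$ has rank at least $d-j-1$ on $W$.

Put $\xi=2^{-(d-j-1)/2}$ and apply \eqref{eq:lindsey} to the indicator of $Y$. At least a $(\delta_j^2-\xi\delta_j)/2$ fraction of the pairs $(z,z')\in H_j^2$ have $z,z'\in Y$ and $\omega(z,z')=1$. Hence some $z_{j+1}\in Y\cap H_j$ gives
\[
|Y\cap H_{j+1}|\ge(\delta_j-\xi)|H_j|/2 .
\]
By \eqref{eq:ind} and $j+1\le L$,
\[
\delta_j-\xi>\delta-(2\sqrt2+1)\xi>\delta-4\xi\ge0 .
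\]
So $H_{j+1}$ is nonempty. It does not contain $z_{j+1}$, and therefore $|H_{j+1}|=|H_j|/2$. It follows that $\delta_{j+1}\ge\delta_j-\xi$, which completes the induction.

For $j=\lfloor L\rfloor$, the set $Y\cap H_j$ is still nonempty. Adding one of its elements gives $\lfloor L\rfloor+1\ge L$ vectors.
\end{IEEEproof}

\end{document}
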